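\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dft}[thm]{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Tight Bounds on the Switching Rate of M/M/$c$/Setup Queues That Turn Off Only Idle Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phung-Duc solved the M/M/$c$/Setup queue under the ON-OFF policy and studied how often its servers are switched on. We ask how far this switching rate can be lowered by any policy that turns off only idle servers. Let $R=\lambda/\mu$ be the offered load, and allow at most $K$ waiting jobs and $H$ idle servers on average. We prove that the minimum switching rate is
\[
\mu\min\left\{\frac RK,\ \frac{R^{3/2}}{K^2},\ \frac{R^3}{K^4H}\right\}
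\]
up to absolute constants. This holds when $K$ lies between $R$ and a smaller threshold determined by the traffic intensity and the setup rate $\alpha$, and $H$ is at most a small multiple of $\min(K,R/K)$. We then consider large $c$, fixed traffic intensity and $c^{-1+\epsilon}\le\alpha/\mu\le c^{1-\epsilon}$. Without adding delay or idle time, the switching rate of the ON-OFF policy can be divided by a factor of order $1+\sqrt{\mu/\alpha}$, and by no more. If also $\alpha/\mu\to\infty$, the best factor tends to $4/\pi$.
\end{abstract}

\section{Introduction}
A data center that turns off its idle servers pays for this in two ways. Jobs wait while servers start, and every start uses energy and wears the hardware. The operator can make starts rarer by tolerating a longer queue or by leaving a few servers idle. In order to judge a given policy, one needs to know the best possible exchange between these quantities.

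For one server this exchange is classical, and it is governed by the $N$-policy of Yadin and Naor~\cite{YN} and Heyman~\cite{Heyman}. For many servers, most work evaluates a particular policy. Artalejo et al.~\cite{Artalejo} treat one setup at a time. Gandhi et al.~\cite{Gandhi10} study the ON-OFF policy, which runs one setup for each waiting job, and find a product form when the number of servers is infinite. The finite model is solved by Gandhi et al.~\cite{Gandhi14} and by Phung-Duc~\cite{PD}. The latter paper adds the switching rate to the cost and examines it numerically. It closes by suggesting two modifications: thresholds, and a group of servers that are always ON.

Our aim is to determine what these modifications, or any others, can achieve as long as only idle servers are turned off. Let $R=\lambda/\mu$ and $\rho=R/c$. Suppose that the mean number of waiting jobs may be $K$, where $K\le R$ and $K$ exceeds a large multiple of $1+\frac{\rho}{1-\rho}(1+\frac\mu\alpha)$. Theorem~\ref{thm:main} identifies three regimes.
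\begin{itemize}
\item Without idle servers and for $K\le\sqrt R$, the minimum switching rate is of order $\lambda/K$, as for a single server.
\item Without idle servers and for $K\ge\sqrt R$, it decreases faster, as $\mu R^{3/2}/K^2$.
\item For $K\ge\sqrt R$, an allowance of $H$ idle servers does not change this order until $H$ reaches $R^{3/2}/K^2$. From there up to a small multiple of $R/K$, the minimum is of order $\mu R^3/(K^4H)$.
\end{itemize}
The lower bounds cover history-dependent policies and arbitrary setup distributions. The matching policies, for exponential setups, use the two devices suggested in~\cite{PD} together with a cap on the number of ON servers. Theorem~\ref{thm:onoff} places the ON-OFF policy relative to this optimum, for large $c$, fixed $\rho$ and $c^{-1+\epsilon}\le\alpha/\mu\le c^{1-\epsilon}$. As setups become fast it loses only a factor $4/\pi$. When setups are slow, which is the usual case in data centers, it loses a factor of order $\sqrt{\mu/\alpha}$.

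The closest earlier results are the following. Maccio and Down~\cite{MD1} show that optimal policies have a threshold structure. In~\cite{MD2} they show that many policies are equivalent and optimal in the limit of many servers at fixed load; see also Mukherjee et al.~\cite{Mukherjee} for separate queues. The overhead studied here vanishes on that scale. Carlsson and Eager~\cite{CE} compute gaps between simple and optimal policies numerically, and report that they widen as servers become more costly. Feinberg and Zhang~\cite{FZ} optimize a system whose servers are all switched together. Williams et al.~\cite{WWH} bound the delay of the ON-OFF policy with deterministic setups. They use the fact that about $\sqrt R$ servers are lost after the queue empties, which also underlies our Section~\ref{sec:reserve}. We do not know of an earlier lower bound of the correct order for the switching rate over all these policies.

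Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} constructs the policies. Section~\ref{sec:compare} combines the two and treats the ON-OFF policy. Section~\ref{sec:variants} discusses variant models, and Section~\ref{sec:conclusion} concludes.

\section{Model and Policies}\label{sec:model}
\subsection{Model}
There are $c$ servers and a common queue. Arrivals are Poisson with rate $\lambda<c\mu$. Service and setup times are exponential with rates $\mu$ and $\alpha$. From now on we choose the time unit so that $\mu=1$ and $\lambda=R$.

Let $N(t)$ be the number of jobs, $M(t)$ the number of ON servers and $S(t)$ the number of servers in setup. Put
\[
B=\min(N,M),\qquad Y=N-M,\qquad Q=Y^+,\qquad I=(-Y)^+ .
\]
Thus $B$ servers are busy, $Q$ jobs wait and $I$ servers are idle.

A \emph{policy} begins in a deterministic state of its choice. It may start or cancel setups at any time, and it may turn off an idle server at any time. It may use randomization and the whole past, but not the future. That is, arrivals, service completions and setup completions have intensities $R$, $B$ and $\alpha S$ given the history. A service completion followed at once by a turn-off counts as two events. The ON-OFF policy has $I=0$ and $S=\min(Q,c-M)$.

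\subsection{Performance measures and notations}
Let $\bar Q=\limsup_{T\to\infty}T^{-1}\E\int_0^TQ(t)\,dt$, and define $\bar I$ and $\bar S$ similarly. The \emph{switching rate} $\sigma$ is the upper limit of the expected number of completed setups per unit time, so that $\sigma=\alpha\bar S$. It is denoted by $\E[S_r]$ in~\cite{PD}.

A stable system has $R$ busy servers on average. With the cost coefficients of~\cite{PD}, its total cost is therefore
\[
C_aR+(C_s/\alpha+C_{sw})\,\sigma+C_i\bar I .
\]
A policy affects this cost only through $\sigma$ and $\bar I$.

\begin{dft}
$\Sigma(K,H)$ is the infimum of $\sigma$ over all policies with $\bar Q\le K$ and $\bar I\le H$. We also put
\[
K_0=1+\frac{R}{c-R}\Bigl(1+\frac1\alpha\Bigr).
\]
\end{dft}

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. For a function $f(n,m)$ of the state $(N,M)$, and $b=\min(n,m)$, let
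\[
\A f(n,m)=R\,[f(n+1,m)-f(n,m)]+b\,[f(n-1,m)-f(n,m)].
\]
We often use the identity
\begin{equation}\label{eq:geom}
\A z^n=z^{n-1}(1-z)(b-Rz).
\end{equation}

\section{Lower Bounds via Test Functions}\label{sec:lower}
In this section we fix a policy with $\bar Q<\infty$ and put $J=\sigma+\bar I$.

\subsection{Balance inequality}
A general policy need not have a stationary distribution. The next lemma replaces the balance equations.

\begin{lem}\label{lem:balance}
There is a distribution of $(N,M)$ with $\E Q\le\bar Q$ and $\E I\le\bar I$ that has the following property. Let $f$ be bounded and $u,d\ge0$. Suppose that a setup completion raises $f$ by at most $u$, and that turning off an idle server raises $f$ by at most $d$. Then
\begin{equation}\label{eq:balance}
-\E[\A f(N,M)]\le(u+d)\sigma .
\end{equation}
Moreover, $\E B=R$, and $N$ is stochastically larger than a Poisson variable with mean $R$.
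\end{lem}
\begin{proof}
Since $\bar Q<\infty$ and $M\le c$, the time averages of the law of $(N(t),M(t))$ over $[0,T]$ converge along a sequence $T\to\infty$. Fatou's lemma gives the two moment bounds for the limit. Let $U_T$ be the number of setups completed by time $T$. At most $U_T+c$ servers are turned off by then, so
\[
-2\sup|f|\le\E\int_0^T\A f\,dt+u\,\E U_T+d\,(\E U_T+c).
\]
As $\A f$ is bounded, dividing by $T$ gives (\ref{eq:balance}).

Taking $f=\pm\ind\{N\le n\}$ and $u=d=0$, we get
\[
R\,\P(N=n)=\E[B;N=n+1]\le(n+1)\P(N=n+1).
\]
Summing the equality gives $\E B=R$. The inequality says that $\P(N=n)\,n!/R^n$ is nondecreasing, which implies the stochastic order.
\end{proof}

For the rest of this section, $\P$ and $\E$ refer to this distribution.

\subsection{Short queues}
\begin{lem}\label{lem:short}
We have
\[
\sigma\ge\frac{R}{4(\bar Q+\bar I)+2}-\frac{\sqrt R}{2}-\bar Q .
\]
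If $\bar I=0$, the first denominator can be replaced by $2\bar Q+1$.
\end{lem}
\begin{proof}
Fix an integer $k$. Apply (\ref{eq:balance}) to $f=-\min\{(n-m-k)^+,L\}$ with $u=1$ and $d=0$, and let the integer $L$ tend to infinity. This gives
\[
R\,\P(Y=k)\le\sigma+\E[B-R;Y>k]\le\sigma+\E(B-R)^+ .
\]
By Lemma~\ref{lem:balance},
\[
\E(B-R)^+=\E(R-B)^+\le\E(R-N)^++\E Q\le\sqrt R/2+\bar Q .
\]
Hence every atom of $Y$ is at most $p=(\sigma+\sqrt R/2+\bar Q)/R$.

A nonnegative integer variable $X$ with atoms at most $p$ satisfies $\E X+\frac12\ge\frac1{2p}$. Indeed, adding an independent uniform variable on $[0,1]$ produces a density bounded by $p$. We apply this to $|Y|=Q+I$, whose atoms are at most $2p$. If $\bar I=0$, we apply it to $Y$ itself.
\end{proof}

\subsection{Long queues}
Lemma~\ref{lem:short} gives nothing once $\bar Q\ge\sqrt R$. In that range we use the fact that $M$ cannot decrease while jobs wait. We assume $R\ge64$ throughout this subsection. Let $\mathcal G=\{M\ge R-\sqrt R/4\}$. We first bound the time spent in $\mathcal G$ with an empty queue.

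\begin{lem}\label{lem:boundary}
We have $\frac{15}{16}R\,\P(Y=0,\mathcal G)+\sqrt R\,\P(Y<0,\mathcal G)\le10J$.
\end{lem}
\begin{proof}
Put $\ell=\sqrt R/2\ge4$ and
\[
d_i=\bigl(\min\{1+i/\ell,\ 3-i/\ell\}\bigr)^+,\qquad \eta(i)=\sum_{j=0}^{i-1}d_j .
\]
Then $0\le d_i\le2$, and comparison with an integral gives $\eta\le\frac72\ell+2\le4\ell$. Let $\zeta(m)$ be $0$ for $m\le R-\ell$, be $1$ for $m\ge R-\ell/2$, and be linear in between. Take $f=-\zeta(m)\eta(i)$, where $i=(m-n)^+$. A setup completion does not raise $f$. A turn-off raises it by at most $2+(2/\ell)4\ell=10$.

Let $m\ge R-\ell$. If $n>m$, then $\A\eta=0$. If $n=m$, then $\A\eta=m\ge\frac{15}{16}R$. If $i\ge1$, then
\[
\A\eta=(m-i)d_i-Rd_{i-1}\ge4\ell^2(d_i-d_{i-1})-2(\ell+i).
\]
The right side equals $2\ell-2i$ for $i\le\ell$, and it is at least $-6\ell-2i$ for $i>\ell$. In both cases it is at least $\sqrt R-10i$. Therefore
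\[
-\A f\ge\zeta(m)\Bigl(\tfrac{15}{16}R\,\ind\{n=m\}+\sqrt R\,\ind\{n<m\}\Bigr)-10i
\]
in every state, and (\ref{eq:balance}) completes the proof.
\end{proof}

The next lemma is the main step. If $J$ is small, it forces $M$ to be near $Rs$ whenever the queue is positive and of order at most $1/(1-s)$. This cannot be true for two different values of $s$.

\begin{lem}\label{lem:key}
Let $0<\varepsilon\le1/(8\sqrt R)$ and $s=1-\varepsilon$. Then
\[
\E\bigl[\,|M-Rs|\,s^{Q-1};\,Q\ge1\bigr]\le23J+\frac{17}{\varepsilon}\sqrt{\frac{\sigma J}{R}} .
\]
\end{lem}
\begin{proof}
Let $0<v\le\sqrt R/8$. With $q=(n-m)^+$ and $x=(Rs-m)^+$, define
\[
r(m)=s-\frac xR,\qquad w(m)=\Bigl(1-\frac xv\Bigr)^+,\qquad f=s^q-2w(m)\,r(m)^q .
\]
The functions $r$ and $w$ are nondecreasing with values in $[0,1]$. A setup completion does not lower $w\,r^q$, so it raises $f$ by at most $\varepsilon$. We have $q=0$ before and after a turn-off, so a turn-off raises $f$ by at most $2/v$.

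Let $q\ge1$. If $m\ge Rs$, then $f=-s^q$. If $m<Rs$, then $r=m/R$, and $\A r^q=0$ by (\ref{eq:geom}). In both cases (\ref{eq:geom}) gives
\[
\A f=-\varepsilon\,|m-Rs|\,s^{q-1}.
\]
If $n<m$, then $\A f=0$. If $n=m$, then
\[
\A f=R\,[\,2w(1-r)-\varepsilon\,]\le2w\,(R\varepsilon+x)\le\Bigl(2R\varepsilon+\frac v2\Bigr)\ind_{\mathcal G}.
\]
Here we used $wx\le v/4$, and the fact that $w>0$ implies $m>Rs-v\ge R-\sqrt R/4$.

Lemma~\ref{lem:boundary} gives $\P(Y=0,\mathcal G)\le11J/R$. Hence (\ref{eq:balance}) yields
\[
\varepsilon\,\E\bigl[\,|M-Rs|\,s^{Q-1};Q\ge1\bigr]\le22\varepsilon J+\frac{11vJ}{2R}+\varepsilon\sigma+\frac{2\sigma}{v}.
\]
Choose $v=\frac18\sqrt{R\sigma/J}$ if $\sigma>0$, and let $v\to0$ otherwise.
\end{proof}

\begin{thm}\label{thm:lower}
Let $R\ge64$ and $K\ge\sqrt R$. Every policy with $\bar Q\le K$ satisfies
\begin{equation}\label{eq:lower}
\frac{R}{128K}\le46J+408K\sqrt{\frac{\sigma J}{R}} .
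\end{equation}
If in addition $\bar I\le R/(12000K)$, then
\begin{equation}\label{eq:fourth}
\sigma\,(\sigma+\bar I)\gtrsim R^3/K^4 .
\end{equation}
\end{thm}
\begin{proof}
If $J>\sqrt R/40$, then (\ref{eq:lower}) is immediate. Suppose that $J\le\sqrt R/40$. Lemma~\ref{lem:boundary} gives $\P(Q=0,\mathcal G)\le1/4$.

Outside $\mathcal G$, the event $Q=0$ implies $N<R-2$. This has probability at most $1/2$ by Lemma~\ref{lem:balance}. Indeed, for $k=\lfloor R\rfloor$ and $0\le j<k$, the Poisson probabilities satisfy
\[
p_{k+j}/p_{k-1-j}=R^{2j+1}\Big/\prod_{|t|\le j}(k+t)\ge1 .
\]
Thus $\P(Q\ge1)\ge1/4$. Put $s_1=1-\frac1{16K}$ and $s_2=1-\frac1{8K}$. Then
\begin{equation}\label{eq:mass}
\E[s_2^{Q-1};Q\ge1]\ge\P(Q\ge1)-\frac{\E Q}{8K}\ge\frac18 .
\end{equation}
We have $s_1\ge s_2$ and $|M-Rs_1|+|M-Rs_2|\ge R/(16K)$. Adding the inequalities of Lemma~\ref{lem:key} for $s_1$ and $s_2$ proves (\ref{eq:lower}).

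Under the additional assumption, $46\bar I\le R/(256K)$. Also $\sigma\le K\sqrt{\sigma J/R}$. Hence $R/(256K)\le454K\sqrt{\sigma J/R}$, which gives (\ref{eq:fourth}).
\end{proof}

\section{Threshold Policies}\label{sec:upper}
Both policies in this section keep at most $m_1$ servers ON, where $R<m_1\le c$. We say that setups are \emph{enabled} if exactly $c-m_1+1$ servers are kept in setup as long as $M<m_1$. Setups are then completed at the constant rate
\[
a=\alpha(c-m_1+1).
\]
When setups are not enabled, or when $M=m_1$, no server is in setup.

\subsection{One threshold}\label{sec:one}
Let $m_1=\lceil(c+R)/2\rceil$ and let $k\ge1$ be an integer. We turn off idle servers at once, and we enable setups exactly when $Q\ge k$. The stationary distribution below is a threshold version of those in~\cite{Artalejo,Gandhi10}.

\begin{lem}\label{lem:one}
If $K>2K_0$, then $\Sigma(K,0)\le R/(2K-4K_0)$.
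\end{lem}
\begin{proof}
Put $a(q)=a\ind\{q\ge k\}$ and $u_0=t_0=1$. For $q\ge1$ define
\[
(R+a(q))\,u_q=Ru_{q-1},\qquad t_q=u_q+\frac{R}{m_1}t_{q-1}.
\]
We claim that the Markov chain $(M,Q)$ has the invariant measure
\[
\pi(m,q)=\frac{R^m}{m!}u_q\quad(m<m_1),\qquad \pi(m_1,q)=\frac{R^{m_1}}{m_1!}t_q .
\]
Divide the balance equation at $(m,q)$ by $R^m/m!$. The inflow due to setups becomes $(m/R)a(q+1)u_{q+1}=m(u_q-u_{q+1})$. With $t_{-1}=0$, the equations read
\begin{align*}
(R+m+a(q))u_q&=Ru_{q-1}+mu_{q+1}+m(u_q-u_{q+1}), && m<m_1,\ q\ge1,\\
(R+m)u_0&=R+mu_1+m(u_0-u_1), && m<m_1,\ q=0,\\
(R+m_1)t_q&=Rt_{q-1}+m_1t_{q+1}+m_1(u_q-u_{q+1}), && m=m_1 .
\end{align*}
All three follow from the definitions.

Put $g=R/a$. Then $\sum_qu_q=k+g$ and $\sum_qqu_q=k(k-1)/2+g(k+g)$. In the steady state, $Q$ is the sum of two independent variables. One has law proportional to $u$, and the other is the number of waiting jobs in an M/M/$m_1$ queue. Both $m_1-R$ and $c-m_1+1$ are at least $(c-R)/2$, so
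\[
\bar Q\le\frac{k-1}2+g+\frac{R}{m_1-R}\le\frac{k-1}{2}+2K_0 .
\]
The flow of turn-offs is $\sum_mm\,\pi(m,0)=R\sum_{m<m_1}R^m/m!$. The total mass of $\pi$ is at least $k\sum_{m<m_1}R^m/m!$. Hence $\sigma\le R/k$. Take $k=\lceil2K-4K_0\rceil$.
\end{proof}

\subsection{Slow draining with reserve servers}\label{sec:reserve}
Let $R\ge64$, and let $k\ge\max(\sqrt R,2K_0)$ and $0\le m_0<R$ be integers. Put
\[
m_1=\lceil R+R/k\rceil,\qquad \theta=m_1-R .
\]
The condition $k\ge2K_0$ gives $R/k\le\frac12(c-R)\min(1,\alpha)$. Consequently $m_1\le c$ and
\begin{equation}\label{eq:param}
a\ge R/k,\qquad R/k\le\theta\le R/k+1\le2\sqrt R .
\end{equation}
We keep $m_0$ servers ON permanently, and we turn off an idle server at once if $M>m_0$. Starting from $N=M=m_1$, the policy alternates between two kinds of period.
\begin{itemize}
\item In a \emph{rest period} setups are not enabled. It ends when $N=m_1+k$.
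\item In a \emph{draining period} setups are enabled. It ends when $N=m_1$.
\end{itemize}
The capacity is kept only slightly above the load, so that draining takes a long time. No server is idle or turned off during that time.

\begin{lem}\label{lem:reserve}
There is an absolute constant $C_1\ge1$ such that this policy satisfies
\[
\bar Q\le C_1k,\qquad \sigma\le\frac\theta k\min\{m_1-m_0,\ C_1\sqrt R\},\qquad \bar I\le\frac\theta k\cdot\frac{m_0}{R-m_0}.
\]
\end{lem}
\begin{proof}
A cycle is a rest period together with the following draining period. Rest periods have finite mean because they stay in a finite set of states. We show below that draining periods also have finite mean. The values of $M$ at the starts of cycles form a finite Markov chain, in which $m_1$ is accessible from every state. Long-run averages are therefore ratios of means over one cycle, with this chain in its steady state. Put $D=m_1-M$ and $Z=N-m_1$.

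\emph{Servers lost in a cycle.} Let $0<y<R$. By (\ref{eq:geom}), $(1-y/R)^N$ is a supermartingale as long as $M\le R-y$. Hence, from any state,
\begin{equation}\label{eq:fall}
\P(N\text{ falls by }j\text{ while }M\le R-y\text{ throughout})\le e^{-jy/R}.
\end{equation}
Let $N_{\min}$ be the minimum of $N$ over the rest period, and let $\xi=m_1-\max(m_0,N_{\min})$. At most $\xi\le m_1-m_0$ servers are turned off in the cycle.

Put $n_*=\lfloor R-\sqrt R\rfloor$, so that $m_1-n_*\le4\sqrt R$. For an integer $j\ge0$, the event $\xi\ge m_1-n_*+j$ requires that $m_0\le n_*$, that $N$ reaches $n_*$, and that $N$ then falls by $j$. During this fall $M\le n_*$. By (\ref{eq:fall}), the event has probability at most $e^{-j/\sqrt R}$.

Let $D'$ be the value of $D$ at the end of the previous draining period. In that period $N$ fell by $k$ and $M$ did not decrease. Thus (\ref{eq:fall}) gives $\P(D'\ge\theta+y)\le e^{-ky/R}\le e^{-y/\sqrt R}$. The next draining period starts with $D_0=\max(D',\xi)$. We conclude that
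\begin{equation}\label{eq:moments}
\E\xi\lesssim\sqrt R,\qquad \E D_0^4\lesssim R^2 .
\end{equation}

\emph{Length of a draining period.} Denote it by $T$. During the period, $Z$ moves from $k$ to $0$ with drift $D-\theta$, and $D$ decreases by one at rate $a$ while it is positive. Let $G(d)=d(d+1)/(2a)$. The nonnegative process $W=Z+G(D)$ has drift exactly $-\theta$, so $\E T<\infty$. Since the drift of $Z$ is at least $-\theta$,
\begin{equation}\label{eq:length}
\E T\ge k/\theta .
\end{equation}
Together with the bounds on $\xi$, this proves the bound on $\sigma$.

\emph{Queue length.} In a draining period the drift of $W^2$ is $-2\theta W+R+M+D^2/a$. The drift of $G(D)^2$ is at most $-D^2/a$. Adding these and integrating, we obtain
\[
\theta\,\E\int_0^TZ\,dt\le\E\bigl(k+G(D_0)\bigr)^2+m_1\E T .
\]
By (\ref{eq:param}), $G(D_0)\le kD_0^2/R$. By (\ref{eq:moments}) and (\ref{eq:length}), the first term on the right is therefore $\lesssim k^2\le k\theta\,\E T$. Also $m_1/\theta\le1+k$. Since $Z\le k$ in a rest period, the long-run mean of $Z^+$ is $\lesssim k$. The long-run mean of $D$ is at most $\theta\le2k$, because that of $B$ is $R$. Now $Q\le Z^++D$ gives the bound on $\bar Q$.

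\emph{Idle time.} There is none if $m_0=0$. Otherwise it occurs only after $N$ reaches $m_0$, and then $M=m_0$ until the rest period ends. Put $z=m_0/R$ and
\[
h(n)=z^{n-m_0}\quad(n\ge m_0),\qquad h(n)=1+(m_0-n)(1/z-1)\quad(n<m_0).
\]
When $M=m_0$, the drift of $h(N)$ is $0$ for $N\ge m_0$. For $N<m_0$ it is $-(R-N)(1/z-1)\le-I\,(1/z-1)$. Since $h\ge0$ and $h(m_0)=1$, the expected integral of $I$ over a cycle is at most $m_0/(R-m_0)$. Divide by (\ref{eq:length}).
\end{proof}

\section{Comparison of Policies}\label{sec:compare}
\subsection{The minimum switching rate}
\begin{thm}\label{thm:main}
There is an absolute constant $A$ with the following property. If $AK_0\le K\le R$ and $0\le H\le A^{-1}\min(K,R/K)$, then
\[
\Sigma(K,H)\asymp\min\left\{\frac RK,\ \frac{R^{3/2}}{K^2},\ \frac{R^3}{K^4H}\right\}.
\]
The third term is omitted when $H=0$.
\end{thm}
\begin{proof}
Take $A=\max(12000,4C_1^2)$. Then $R\ge64$.

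We begin with the lower bound. If $K\ge\sqrt R$, it follows from (\ref{eq:fourth}). If $\sqrt R/20\le K<\sqrt R$, we apply (\ref{eq:fourth}) with $\sqrt R$ in place of $K$. This gives $\sigma(\sigma+\sqrt R)\gtrsim R$, so $\sigma\gtrsim\sqrt R\gtrsim R/K$. If $K<\sqrt R/20$, Lemma~\ref{lem:short} gives $\sigma\ge R/(10K)-\sqrt R\ge R/(20K)$.

We turn to the upper bound. Lemma~\ref{lem:one} gives $\Sigma(K,H)\le R/K$. If $K<2C_1\sqrt R$, the other two terms are $\gtrsim R/K$ and we are done.

Otherwise put $k=\lfloor K/C_1\rfloor$. Then $\max(\sqrt R,2K_0)\le k\le R$ and $\theta\le2R/k$. Let $v=2R^2/(k^2H)$ and $m_0=\max(0,\lfloor R-v\rfloor)$, with $v=\infty$ and $m_0=0$ if $H=0$. Since $H\le R/k$, we have $v\ge\max(\theta,1)$, and hence $m_1-m_0\le3v$. Lemma~\ref{lem:reserve} now gives $\bar Q\le K$, $\bar I\le H$ and
\[
\sigma\le\frac{2R}{k^2}\min\{3v,\ C_1\sqrt R\}\lesssim\min\left\{\frac{R^3}{K^4H},\ \frac{R^{3/2}}{K^2}\right\}.\qedhere
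\]
\end{proof}

\begin{remark}
For $K\ge\sqrt R$, the restriction on $H$ is of the right order. If $H\ge R/K+1$, keeping $\lceil R+R/K\rceil$ servers ON forever meets both constraints, so $\Sigma(K,H)=0$.
\end{remark}

\begin{remark}
The law changes for $K>R$ because $M$ is an integer. Let $\delta$ be the distance from $R$ to the nearest integer. If $R\ge64$ and $K\ge\max(R,AK_0)$, then
\[
\delta\sqrt R/K\lesssim\Sigma(K,0)\lesssim\sqrt R/K .
\]
The upper bound is Lemma~\ref{lem:reserve} with $m_0=0$ and $k=\lfloor K/C_1\rfloor$. For the lower bound we may assume $\sigma\le\sqrt R/40$. We have $\delta\le|M-R|\le2|M-Rs_1|+|M-Rs_2|$, so (\ref{eq:mass}) and Lemma~\ref{lem:key} give $\delta\lesssim K\sigma/\sqrt R$.
\end{remark}

\subsection{The ON-OFF policy}
We fix $\rho\in(0,1)$ and $\epsilon\in(0,1)$, and let $c\to\infty$ with
\begin{equation}\label{eq:regime}
R=\rho c,\qquad c^{-1+\epsilon}\le\alpha\le c^{1-\epsilon}.
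\end{equation}
This includes every fixed setup rate. Let $K_*$ and $\sigma_*$ be the values of $\bar Q$ and $\sigma$ under the ON-OFF policy. The next lemma transfers the infinite-server product form of Gandhi et al.~\cite{Gandhi10} to the finite system.

\begin{lem}\label{lem:onoff}
Under (\ref{eq:regime}), $K_*\sim\sqrt{2R/(\pi\alpha)}$ and $\sigma_*\sim\sqrt{2R\alpha/\pi}$.
\end{lem}
\begin{proof}
We call a quantity \emph{polynomial} if it is at most a fixed power of $c$, and \emph{negligible} if it is $o(c^{-j})$ for every $j$.

\emph{The infinite system.} Here $S=Q$. Put $L=\sqrt{R/\alpha}$. In the steady state $M$ and $Q$ are independent, $M$ is Poisson with mean $R$, and $\P(Q=q)$ is proportional to
\[
u_q=\prod_{l=1}^q(1+l/L^2)^{-1}.
\]
This is the result of~\cite{Gandhi10}. It also follows from the balance equations in Lemma~\ref{lem:one} with $a(q)=\alpha q$ and $m_1=\infty$.

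We have $L\to\infty$, $u_{\lfloor tL\rfloor}\to e^{-t^2/2}$ and $u_q\le(1+1/L)^{L-q}$. Dominated convergence gives $\E Q\sim L\sqrt{2/\pi}$. Since $L\le c^{1-\epsilon/2}$, the probability $\P(N\ge c)$ is negligible. Let $m=\lfloor R\rfloor$ and let $o$ be the state $(M,Q)=(m,0)$. The reciprocal of its stationary probability is polynomial.

\emph{Coupling.} The finite and infinite systems have the same transition rates while $N\le c$. We couple their cycles from $o$ to $o$ until $N$ reaches $c+1$. The probability that this happens is at most the mean number of jumps from $N=c$ to $N=c+1$ in a cycle of the infinite system. This number is $R\,\P(N=c)/((R+m)\P(o))$, which is negligible.

Let $\tau$ be the hitting time of $o$. We show below that $\E\int_0^\tau(1+N)\,dt$ is polynomial in both systems, from every state with $N=c+1$. It then follows that the mean cycle integrals of $1$, $Q$ and $S$ differ negligibly between the systems. The mean cycle length is at least $1/(2R)$. Hence $K_*$ and $\sigma_*/\alpha$ are both asymptotic to $L\sqrt{2/\pi}$, as claimed.

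\emph{The mean of $\tau$.} While $M<m$, consider
\[
V=m-M+8R(R+\alpha)z^N,\qquad z=1-\frac1{2R}.
\]
By (\ref{eq:geom}), the drift of $z^N$ is negative, and it is at most $-1/(8R)$ if $N\le m$. The drift of $m-M$ is at most $R$, and it is at most $-\alpha$ if $N>m$. So $V$ has drift at most $-\alpha$. The time to reach $M\ge m$ therefore has polynomial mean, and so has the value of $N$ at that time.

After that, $M\ge m$ until the chain enters $F=\{(m,0),(m+1,0),(m+2,0)\}$. Until then, $N+\frac2\alpha(m+2-M)^+$ has drift at most $-1$. From $F$, the chain reaches $o$ within two jumps with probability at least $1/4$. If it fails, then $M\ge m$ and $N\le m+4$, and we repeat this step. Thus $\E\tau$ is polynomial.

\emph{The integral of $N$.} Put $W=N+(c-M)^+/\alpha$. When $N>c$, it rises by $1$ at rate $R$. It falls by $1$ at rate at least $\min(M,c)$, and by $1/\alpha$ at rate at least $\alpha(c-M)^+$. So the drift of $W^2$ is at most $-2(c-R)W$ plus a polynomial term. The same holds when $N\le c$, because $W$ and all rates are then polynomial. Integrating up to $\tau$ shows that $\E\int_0^\tau N\,dt$ is polynomial.
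\end{proof}

\begin{thm}\label{thm:onoff}
Under (\ref{eq:regime}), for all sufficiently large $c$,
\[
\frac{\sigma_*}{\Sigma(K_*,0)}\asymp1+\frac1{\sqrt\alpha}.
\]
If in addition $\alpha\to\infty$, this ratio converges to $4/\pi$.
\end{thm}
\begin{proof}
Both $R/\alpha$ and $R\alpha$ tend to infinity. By Lemma~\ref{lem:onoff}, $K_*/K_0\to\infty$ and $K_*/R\to0$. Theorem~\ref{thm:main} therefore gives $\Sigma(K_*,0)\asymp\min(\sqrt{R\alpha},\alpha\sqrt R)$, which proves the first claim.

If $\alpha\to\infty$, then $K_*=o(\sqrt R)$. Lemmas~\ref{lem:short} and~\ref{lem:one} give $\Sigma(K_*,0)\sim R/(2K_*)$, and $2K_*\sigma_*/R\to4/\pi$.
\end{proof}

\begin{remark}
Let $\alpha\le1$ in (\ref{eq:regime}). The ON-OFF policy keeps about $\sqrt{2R/(\pi\alpha)}$ servers in setup on average. With no idle servers and no larger mean delay, the least possible number is of order $\sqrt R$, whatever the value of $\alpha$. For $\alpha=c^{-1+\epsilon}$, the two orders are $c^{1-\epsilon/2}$ and $c^{1/2}$.
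\end{remark}

\section{Some Variant Models}\label{sec:variants}
Section~\ref{sec:lower} never uses the setup intensity. Its bounds hold for any setup times that are independent of the arrivals and services, including deterministic and zero setup times. They also hold for the Delayoff and Sleep models discussed in~\cite{PD}. In the Sleep model, a sleeping server is counted as not ON and each wake-up is counted as a switch.

The assumption that only idle servers are turned off cannot be removed. Bell~\cite{Bell} observed that it can pay to turn off a server while jobs are present, and Mitrani~\cite{Mitrani} switches a block of servers at two thresholds. A rule of this type beats our lower bound by an unbounded factor.

To see this, fix $\rho$ and $\alpha$ and let $c\to\infty$. In Section~\ref{sec:reserve} take $m_0=0$, $k=\lceil R^{3/4}\rceil$ and $m_1=\lceil R+(R/k)\log R\rceil$, and again put $\theta=m_1-R$. Raise both thresholds on $N$ by $k$. At the end of each draining period, reduce $M$ to $\lfloor R-\theta\rfloor$ if it is larger, and return the interrupted jobs to the queue.

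The proof of Lemma~\ref{lem:reserve} applies with $Z=N-m_1-k$ and $D_0\le\max(D',\xi,2\theta+1)$. It gives $\bar Q\lesssim k$ and (\ref{eq:length}). By (\ref{eq:fall}), the queue empties in a rest period with probability at most $e^{-k\theta/R}\le1/R$. So at most $2\theta+2$ servers are turned off per cycle on average, and $\sigma\lesssim R^{-1/4}\log^2R$, with $\bar I=0$. In contrast, if only idle servers are turned off, then $\bar Q\lesssim k$ and $\bar I=0$ force $\sigma\gtrsim1$ by (\ref{eq:fourth}).

\section{Conclusion and future works}\label{sec:conclusion}
We have found the order of the minimum switching rate of the M/M/$c$/Setup queue among policies that turn off only idle servers, for the delay and idle budgets of Theorem~\ref{thm:main}. Thresholds, a cap on capacity and a permanent reserve are enough to attain it. In the regime (\ref{eq:regime}), the ON-OFF policy is close to optimal for fast setups. For slow setups it switches more often than necessary by a factor of order $\sqrt{\mu/\alpha}$.

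We have not optimized the absolute constants, and the sharp constant for $K\gg\sqrt R$ is open. Other questions are the range $K\lesssim K_0$, where the speed of setup becomes binding, and matching policies for deterministic setup times.

\begin{thebibliography}{99}
\bibitem{Artalejo} J.~R. Artalejo, A.~Economou and M.~J. Lopez-Herrero, Analysis of a multiserver queue with setup times, \emph{Queueing Systems} 51 (2005), 53--76.
\bibitem{Bell} C.~E. Bell, Turning off a server with customers present: Is this any way to run an M/M/$c$ queue with removable servers?, \emph{Operations Research} 23 (1975), 571--574.
\bibitem{CE} N.~Carlsson and D.~Eager, Quantifying the performance gap for simple versus optimal dynamic server allocation policies, arXiv:2507.19667.
\bibitem{FZ} E.~Feinberg and X.~Zhang, Optimal switching on and off the entire service capacity of a parallel queue, arXiv:1308.0039.
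\bibitem{Gandhi14} A.~Gandhi, S.~Doroudi, M.~Harchol-Balter and A.~Scheller-Wolf, Exact analysis of the M/M/$k$/setup class of Markov chains via recursive renewal reward, \emph{Queueing Systems} 77 (2014), 177--209.
\bibitem{Gandhi10} A.~Gandhi, M.~Harchol-Balter and I.~Adan, Server farms with setup costs, \emph{Performance Evaluation} 67 (2010), 1123--1138.
\bibitem{Heyman} D.~P. Heyman, Optimal operating policies for M/G/1 queuing systems, \emph{Operations Research} 16 (1968), 362--382.
\bibitem{MD1} V.~J. Maccio and D.~G. Down, Structural properties and exact analysis of energy-aware multiserver queueing systems with setup times, \emph{Performance Evaluation} 121--122 (2018), 48--66.
\bibitem{MD2} V.~J. Maccio and D.~G. Down, Asymptotic performance of energy-aware multiserver queueing systems with setup times, \emph{Proc. American Control Conference} (2018), 6266--6272.
\bibitem{Mitrani} I.~Mitrani, Managing performance and power consumption in a server farm, \emph{Annals of Operations Research} 202 (2013), 121--134.
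\bibitem{Mukherjee} D.~Mukherjee, S.~Dhara, S.~Borst and J.~S.~H. van Leeuwaarden, Optimal service elasticity in large-scale distributed systems, arXiv:1703.08373.
\bibitem{PD} T.~Phung-Duc, Exact solutions for M/M/$c$/Setup queues, \emph{Telecommunication Systems} 64 (2017), 309--324; arXiv:1406.3084.
\bibitem{WWH} J.~Williams, W.~Wang and M.~Harchol-Balter, An upper bound on the M/M/$k$ queue with deterministic setup times, arXiv:2512.16854.
\bibitem{YN} M.~Yadin and P.~Naor, Queueing systems with a removable service station, \emph{Operational Research Quarterly} 14 (1963), 393--405.
\end{thebibliography}

\end{document}
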